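# On the projection and contraction methods with relaxation factor two for variational inequalities with Lipschitz continuous monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** The ergodic $O(1/t)$ guarantee of Cai, Gu and He (Comput. Optim. Appl. 57:339–363, 2014) for the projection and contraction methods is best when the relaxation factor $\gamma$ equals 2, whereas the convergence theory of the iterates requires $\gamma<2$. We determine what happens at $\gamma=2$ for the method with a projected corrector. We assume that the problem is solvable, that the operator is monotone and Lipschitz continuous on $R^n$, and that the prediction step size is a constant $\beta$ with $\beta\ell<1$, where $\ell$ is the one-sided Lipschitz constant. Then the iterates either converge to a solution or approach rigid planar rotations about a solution, with a single radius and a single frequency. In the latter case an explicit extrapolation converges to the centre. Consequently, the method converges from every starting point if and only if the feasible set contains no disc, centred at a solution, on which the operator is a constant plus a rotation. This criterion fails for $\beta\ell=1$. For affine problems on polyhedra without such a disc, which include almost all solvable linear programs in standard form, the convergence is linear and persists for $\gamma$ slightly above 2, by a margin depending on the problem, the step size and the starting distance. In contrast, on skew-symmetric problems over polyhedra, the method with the unprojected corrector and $\gamma\ge2$ converges only if it terminates finitely.

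**Keywords** Variational inequality · Projection and contraction method · Relaxation factor · Limit set · Linear convergence

## 1 Introduction

Let $\Omega\subset R^n$ be a nonempty closed convex set and let $F:R^n\to R^n$. We consider the variational inequality

$$\mathrm{VI}(\Omega,F)\qquad u^*\in\Omega,\quad (u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

We assume that its solution set $\Omega^*$ is nonempty and that, for all $u,v\in R^n$,

$$0\le(u-v)^T(F(u)-F(v))\le\ell\|u-v\|^2,\qquad \|F(u)-F(v)\|\le L\|u-v\|. \tag{1.2}$$

One can always take $\ell=L$. If $F(u)=Mu+q$ with $M$ skew-symmetric, one can take $\ell=0$.

The projection and contraction (PC) methods [8, 9, 15, 16] start each iteration with the predictor of the extragradient method [11],

$$\tilde u^k=P_\Omega[u^k-\beta F(u^k)]. \tag{1.3}$$

They then compute a direction and a step length,

$$d^k=(u^k-\tilde u^k)-\beta(F(u^k)-F(\tilde u^k)),\qquad \varrho_k=\frac{(u^k-\tilde u^k)^Td^k}{\|d^k\|^2}, \tag{1.4}$$

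and take one of two correctors, with a relaxation factor $\gamma>0$:

$$\text{(PC Method-I)}\qquad u_I^{k+1}=u^k-\gamma\varrho_kd^k, \tag{1.5}$$

$$\text{(PC Method-II)}\qquad u_{II}^{k+1}=P_\Omega[u^k-\gamma\varrho_k\beta F(\tilde u^k)]. \tag{1.6}$$

Except in Example 5.1, the prediction step size in this paper is a constant satisfying

$$\beta>0,\qquad\beta\ell<1. \tag{1.7}$$

This allows every $\beta<1/L$, and every $\beta>0$ for skew-symmetric problems.

Cai, Gu and He [2] proved that, for both methods and all $\gamma\in(0,2]$, the average $\tilde u_t$ of $\tilde u^0,\dots,\tilde u^t$ with weights $\varrho_k\beta$ satisfies

$$(\tilde u_t-u)^TF(u)\le\frac{\|u-u^0\|^2}{2\gamma\sum_{k=0}^t\varrho_k\beta},\quad\forall u\in\Omega.$$

Since $\varrho_k$ has a positive lower bound independent of $\gamma$, the guarantee is best at $\gamma=2$. The convergence of the iterates, however, is derived from the inequality

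$$\|u_{II}^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma(2-\gamma)\varrho_k^2\|d^k\|^2-\|u_I^{k+1}-u_{II}^{k+1}\|^2, \tag{1.8}$$

and from the same inequality without its last term for PC Method-I [2, Theorem 4.1]. The main term vanishes exactly at $\gamma=2$, and the experiments in [2] on complementarity problems use $\gamma=1.9$. To our knowledge, later work also stays below 2; see, for instance, [6], and [18] for the unconstrained case with $\gamma=1$. It is natural to ask what the iterates do at $\gamma=2$, and whether the last term of (1.8), which distinguishes the two methods, can make them converge.

We answer this question for PC Method-II. Call a two-dimensional disc in $\Omega$, centred at a solution, a *rotation disc* if $F$ is a constant plus a rotation field on it (Definition 2.1). We prove the following.

- With $\gamma=2$, either the iterates converge to a solution, or all their cluster points lie on the boundaries of rotation discs with a common centre, radius and frequency. In the second case an explicit extrapolation converges to the centre (Theorem 5.1). No differentiability of $F$ and no structure of $\Omega$ are needed.
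- With $\gamma=2$, the method converges from every starting point if and only if there is no rotation disc (Theorem 5.2).
- If $F$ is affine, $\Omega$ is polyhedral and there is no rotation disc, the convergence is linear. For starting points within a given distance of $\Omega^*$, it remains linear for all $\gamma$ in a neighbourhood of 2 (Theorem 6.1).
- If $F$ is affine with skew-symmetric matrix and $\Omega$ is polyhedral, PC Method-I with $\gamma\ge2$ converges only by hitting a solution exactly (Theorem 6.2).

Almost all solvable linear programs in standard form have no rotation disc. On them, the two correctors, which have the same ergodic bound, behave in opposite ways at $\gamma=2$.

The endpoint 2 has been studied for other methods. Motzkin and Schoenberg [12] treated it for linear inequalities, and Tao and Yuan [17] showed that the relaxed proximal point algorithm may fail to converge there. For a strictly convex quadratic function, doubling the exact line search step aligns the gradient with a dominant eigenvector, and an undoubled step then gives the minimizer in the limit [5, 13]. Theorem 5.1 is a nonlinear and constrained counterpart of that phenomenon. In continuous time, Dafermos and Slemrod [4] showed that contraction semigroups act isometrically on their limit sets, and Holding and Lestas [10] showed that the limiting trajectories of projected saddle point dynamics solve linear equations on a face of the feasible set. Those arguments use nonexpansiveness, and their limiting motions may contain many frequencies. The PC iteration is in general not nonexpansive, because $\varrho_k$ depends on the iterate. Our main tool is instead a quantity that is nondecreasing along the orbits in the cluster set (Lemma 4.1).

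The paper is organized as follows. Section 2 introduces rotation discs. Section 3 derives the equalities that hold at the cluster points of a nonconvergent sequence, and Sect. 4 uses them to find rotations in the cluster set. Section 5 proves the main theorems. Section 6 treats linear variational inequalities, Sect. 7 gives two examples, and Sect. 8 concludes.

All norms are Euclidean unless stated otherwise. The set $\Omega^*$ is closed and convex [7], and $\mathrm{dist}(u)$ denotes the distance from $u$ to $\Omega^*$.

## 2 Preliminaries

For $y\in\Omega$, let $N_\Omega(y)=\{\xi\mid\xi^T(x-y)\le0,\ \forall x\in\Omega\}$. Then $y=P_\Omega(v)$ if and only if $v-y\in N_\Omega(y)$, and $y\in\Omega^*$ if and only if $-F(y)\in N_\Omega(y)$. For $u\in R^n$ we put

$$\tilde u=P_\Omega[u-\beta F(u)],\qquad e(u)=u-\tilde u,\qquad d(u)=e(u)-\beta(F(u)-F(\tilde u)).$$

The vector

$$\xi(u):=e(u)-\beta F(u)=d(u)-\beta F(\tilde u) \tag{2.1}$$

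belongs to $N_\Omega(\tilde u)$. Moreover, $e(u)=0$ if and only if $u\in\Omega^*$.

Let $\mu=1-\beta\ell>0$. By (1.2),

$$(u-v)^T\{(u-v)-\beta(F(u)-F(v))\}\ge\mu\|u-v\|^2,\quad\forall u,v\in R^n. \tag{2.2}$$

Hence, for $u\notin\Omega^*$,

$$\frac{\mu}{(1+\beta L)^2}\le\varrho(u):=\frac{e(u)^Td(u)}{\|d(u)\|^2}\le\frac1\mu. \tag{2.3}$$

PC Method-II is the iteration of the mapping

$$\Phi_\gamma(u)=P_\Omega[u-\gamma\varrho(u)\beta F(\tilde u)],\quad u\notin\Omega^*,$$

with $\Phi_\gamma(u)=u$ on $\Omega^*$. It is defined on all of $R^n$ and is continuous on $R^n\setminus\Omega^*$. We write $\Phi=\Phi_2$.

The next lemma is a known consequence of monotonicity (compare the transportation formula in [1]).

**Lemma 2.1** *Suppose that $(y_i-y_j)^T(F(y_i)-F(y_j))=0$ for $i,j=1,\dots,m$. Then $F(\sum\lambda_iy_i)=\sum\lambda_iF(y_i)$ whenever $\lambda_i\ge0$ and $\sum\lambda_i=1$.*

*Proof* Put $x=\sum\lambda_iy_i$ and $f=\sum\lambda_iF(y_i)$. For every $p\in R^n$,

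$$0\le\sum_i\lambda_i(p-y_i)^T(F(p)-F(y_i))=(p-x)^T(F(p)-f)+\frac12\sum_{i,j}\lambda_i\lambda_j(y_i-y_j)^T(F(y_i)-F(y_j)).$$

The double sum is zero. Take $p=x+t(f-F(x))$, divide by $t$ and let $t\downarrow0$. This gives $F(x)=f$. □

**Definition 2.1** (Rotation disc) Let $V$ be a two-dimensional subspace of $R^n$ and let $R>0$. The set $\Delta=\{c+v\mid v\in V,\ \|v\|\le R\}$ is a *rotation disc* with centre $c$, radius $R$ and frequency $\omega>0$ if $\Delta\subset\Omega$, $c\in\Omega^*$ and

$$F(c+v)=F(c)+\omega Jv,\quad\forall\, c+v\in\Delta, \tag{2.4}$$

where $J$ is one of the two rotations of $V$ through a right angle.

Note that (2.4) is an equation in $R^n$. The components of $F$ orthogonal to $V$ must be constant on $\Delta$.

Given $J$ and $\omega$, we write

$$b=\beta\omega,\qquad\theta=2\arctan b\in(0,\pi),\qquad Q=\cos\theta\,I-\sin\theta\,J.$$

The rotation $Q$ of $V$ satisfies

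$$I+Q=(1+\cos\theta)(I-bJ),\qquad I-Q=bJ(I+Q),\qquad 1+\cos\theta=\frac2{1+b^2}. \tag{2.5}$$

**Lemma 2.2** *Let $\Delta$ be a rotation disc and let $\gamma>0$. For all sufficiently small $v\in V$,*

$$\Phi_\gamma(c+v)=c+v-\frac\gamma2(I-Q)v,\qquad\|\Phi_\gamma(c+v)-c\|^2=\Big(1+\frac{\gamma(\gamma-2)b^2}{1+b^2}\Big)\|v\|^2.$$

*In particular, $\Phi(c+v)=c+Qv$.*

*Proof* Since $c$ is a solution and the centre of $\Delta\subset\Omega$, we have $F(c)\perp V$. Therefore $P_\Omega[y-tF(c)]=y$ for all $y\in\Delta$ and $t\ge0$. For $u=c+v$ with $v\ne0$ small, this gives

$$\tilde u=c+(I-bJ)v,\qquad e(u)=bJv,\qquad d(u)=bJv+b^2v,\qquad\varrho(u)=\frac1{1+b^2}.$$

Since $\beta F(\tilde u)=\beta F(c)+d(u)$, it also gives $\Phi_\gamma(u)=u-\gamma\varrho(u)d(u)$. Both formulas now follow, using (2.5). □

## 3 The cluster points of the iterates

### 3.1 The exact profit of an iteration

We repeat the computation behind (1.8) from [2], without discarding any term.

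**Lemma 3.1** *Let $u\notin\Omega^*$, $z\in\Omega^*$, $s=\gamma\varrho(u)$, $u^+=\Phi_\gamma(u)$ and $\eta=u-s\beta F(\tilde u)-u^+$. With $d$, $\xi$ and $\varrho$ evaluated at $u$,*

$$\begin{aligned}\|u-z\|^2-\|u^+-z\|^2={}&\gamma(2-\gamma)\varrho^2\|d\|^2+\|u-sd-u^+\|^2+2s\xi^T(\tilde u-u^+)\\&+2\eta^T(u^+-z)+2s\beta F(\tilde u)^T(\tilde u-z).\end{aligned} \tag{3.1}$$

*The last four terms are nonnegative.*

*Proof* The left side equals $\|u-u^+\|^2+2(u-u^+)^T(u^+-z)$. By the definition of $\eta$ and (2.1),

$$(u-u^+)^T(u^+-z)=\eta^T(u^+-z)+s\beta F(\tilde u)^T(\tilde u-z)+s(d-\xi)^T(u^+-\tilde u).$$

Since $d^T(u-\tilde u)=\varrho\|d\|^2$, we also have

$$\|u-u^+\|^2+2sd^T(u^+-\tilde u)=\|u-sd-u^+\|^2+(2s\varrho-s^2)\|d\|^2.$$

These identities give (3.1). The signs follow from $\xi\in N_\Omega(\tilde u)$, $\eta\in N_\Omega(u^+)$ and $F(\tilde u)^T(\tilde u-z)\ge F(z)^T(\tilde u-z)\ge0$. □

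*From here to the end of Sect. 4, $\{u^k\}$ is a sequence with $u^{k+1}=\Phi(u^k)$ that does not converge to a solution, and $W$ is its set of cluster points.*

**Lemma 3.2** *The set $W$ is a nonempty compact subset of $\Omega\setminus\Omega^*$, and $\Phi(W)=W$. For each $z\in\Omega^*$, the distance $\|w-z\|$ is the same for all $w\in W$. For all $w\in W$ and $z\in\Omega^*$,*

$$\Phi(w)=w-2\varrho(w)d(w),\qquad\xi(w)^T(\Phi(w)-\tilde w)=0,\qquad d(w)^T(\tilde w-z)=0. \tag{3.2}$$

*Proof* By (3.1), $\|u^k-z\|$ is nonincreasing for each $z\in\Omega^*$. Thus $W$ is nonempty and compact, and $\|w-z\|=\lim_k\|u^k-z\|$ on $W$. If $W$ contained a solution, the whole sequence would converge to it. So $W\subset\Omega\setminus\Omega^*$, and $\Phi$ is continuous at every point of $W$. This gives $\Phi(W)\subset W$. Conversely, if $u^{k_j}\to w$, then any cluster point of $\{u^{k_j-1}\}$ is a preimage of $w$ in $W$.

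It follows that the left side of (3.1) is zero for $u=w\in W$ and $\gamma=2$. Hence every term on the right is zero. The second and third terms give the first two equalities in (3.2), and the first equality implies $\eta=s\xi$. Finally,

$$d^T(\tilde w-z)=\beta F(\tilde w)^T(\tilde w-z)+\xi^T(\tilde w-\Phi(w))+\xi^T(\Phi(w)-z)=0.\qquad\square$$

### 3.2 Flat sets

For $u,w\in W$, define

$$\begin{aligned}h(u,w)&=(\tilde u-\tilde w)^T(d(u)-d(w))\\&=\beta(\tilde u-\tilde w)^T(F(\tilde u)-F(\tilde w))+\xi(u)^T(\tilde u-\tilde w)+\xi(w)^T(\tilde w-\tilde u).\end{aligned} \tag{3.3}$$

The three terms in the second line are nonnegative, so they all vanish when $h(u,w)=0$. By (3.2), for any $z\in\Omega^*$,

$$h(u,w)=-(\tilde u-z)^Td(w)-(\tilde w-z)^Td(u). \tag{3.4}$$

We call a set $K\subset W$ *flat* if $h=0$ on $K\times K$.

**Lemma 3.3** *Let $K\subset W$ be nonempty. Suppose that every linear function $\psi$ with $\psi\circ\Phi\le\psi$ on $K$ satisfies $\psi\circ\Phi=\psi$ on $K$. Then $K$ is flat.*

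*Proof* Let $C$ be the convex cone generated by $\{d(w)\mid w\in K\}$. By (3.2), the hypothesis says that a linear function that is nonnegative on $C$ vanishes on $C$. So the closure of $C$ is a subspace. A convex set has the same relative interior as its closure, and hence $C$ itself is a subspace.

Let $w_1,w_2\in K$. Since $-d(w_1)-d(w_2)\in C$, there are $w_3,\dots,w_m\in K$ and $\lambda_i\ge0$, with $\lambda_1=\lambda_2=1$, such that $\sum_i\lambda_id(w_i)=0$. Then (3.4) gives

$$\sum_{i,j}\lambda_i\lambda_jh(w_i,w_j)=0.$$

All terms are nonnegative, so $h(w_1,w_2)=0$. □

## 4 Rotations in the cluster set

### 4.1 A nondecreasing quantity

The distances to the solutions are constant on $W$, so they give no further information there. We use instead the continuous function

$$E(u)=2e(u)^Td(u)-\|e(u)\|^2.$$

**Lemma 4.1** *Let $w\in W$ and $u=\Phi(w)$. If $h(u,w)=0$, then*

$$E(u)-E(w)\ge4\mu\Big\|u-\frac{\tilde u+\tilde w}2\Big\|^2. \tag{4.1}$$

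*Proof* Write $e,d,\xi$ for the values at $u$, and $e',d',\xi'$ for the values at $w$. Put $p=u-\tilde w$. By (3.2), $p=e'-2\varrho(w)d'$ is the reflection of $e'$ in the hyperplane orthogonal to $d'$, and

$$\|p\|=\|e'\|,\qquad p^Td'=-e'^Td',\qquad p^T\xi'=0. \tag{4.2}$$

Let $x=(\tilde u+\tilde w)/2$. Then $p+e=2(u-x)$ and $p-e=\tilde u-\tilde w$.

Since $h(u,w)=0$, Lemma 2.1 applies to $\tilde u$ and $\tilde w$. Together with (2.1), it gives $2\beta F(x)=d+d'-\xi-\xi'$. Also $\beta F(u)=e-\xi$. Therefore

$$2\{(u-x)-\beta(F(u)-F(x))\}=(p-e)+(d+d')+(\xi-\xi'). \tag{4.3}$$

Take the inner product of (4.3) with $p+e$. By (2.2), the left side is at least $4\mu\|u-x\|^2$. By (4.2) and the vanishing of the terms in (3.3), the three products on the right are

$$\begin{aligned}(p+e)^T(p-e)&=\|e'\|^2-\|e\|^2,\\(p+e)^T(d+d')&=2e^Td+2p^Td'+(p-e)^T(d-d')=2e^Td-2e'^Td',\\(p+e)^T(\xi-\xi')&=2e^T\xi-2p^T\xi'+(p-e)^T(\xi+\xi')=2e^T\xi.\end{aligned}$$

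Finally, $e^T\xi=(u-\tilde u)^T\xi\le0$ because $u\in\Omega$. Adding the three products proves (4.1). □

### 4.2 Rotation orbits

By a *complete orbit* we mean a sequence $\{w^j\}_{j\in\mathbb Z}\subset W$ with $w^{j+1}=\Phi(w^j)$. If $K\subset W$ and $\Phi(K)=K$, every point of $K$ lies on a complete orbit in $K$.

**Lemma 4.2** *Let $\{w^j\}$ be a flat complete orbit on which $E$ is constant. Then there are a rotation disc and a vector $v\in V$ with $\|v\|=R$ such that, for all $j$,*

$$w^j=c+Q^jv,\qquad e(w^j)=bJQ^jv,\qquad d(w^j)=bJ(\tilde w^j-c). \tag{4.4}$$

*Moreover, $c=P_{\Omega^*}(w^j)$, $R=\mathrm{dist}(w^j)$ and $E(w^j)=\beta^2\omega^2R^2$.*

*Proof* Write $e^j,d^j,\xi^j$ for the values at $w^j$, and put $s_j=2\varrho(w^j)$. By (4.1), $w^j$ is the midpoint of $\tilde w^{j-1}$ and $\tilde w^j$. Thus $p=-e^j$ in the proof of Lemma 4.1, applied with $u=w^j$. Also $\tilde w^j=w^j-e^j=w^{j+1}+e^{j+1}$, so

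$$s_jd^j=w^j-w^{j+1}=e^j+e^{j+1}. \tag{4.5}$$

Let $U$ be the span of all differences $\tilde w^i-\tilde w^j$. It contains every $e^j$, and hence every $d^j$. By flatness and (3.3), every $\xi^j$ is orthogonal to $U$. The left side of (4.3) is now zero. Its components in $U$ and $U^\perp$ give

$$2e^j=d^j+d^{j-1},\qquad\xi^j=\xi^{j-1}=:\xi. \tag{4.6}$$

*The step length is constant.* By (4.2), $\|e^j\|=\sigma>0$ does not depend on $j$. Since $E$ is constant, neither does $(e^j)^Td^j$. By (4.2) again, $(e^j)^Td^{j-1}=(e^{j-1})^Td^{j-1}$. Multiplying the first equation in (4.6) by $e^j$ therefore gives

$$(e^j)^Td^j=(e^j)^Td^{j-1}=\sigma^2.$$

Consequently $\|d^j\|^2-\|d^{j-1}\|^2=2(e^j)^T(d^j-d^{j-1})=0$, and $s_j=2\sigma^2/\|d^j\|^2$ is a constant $s$.

The Cauchy–Schwarz inequality gives $s\le2$. If $s=2$, then $d^j=e^j$, and (4.5) gives $w^j-w^{j+1}=2e^0$ for all $j$. This is impossible because $W$ is bounded. Hence $s=1+\cos\theta$ for some $\theta\in(0,\pi)$.

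*The orbit is planar.* From (4.5) and (4.6),

$$e^{j+1}=2\cos\theta\,e^j-e^{j-1},\qquad(e^0)^Te^1=s\sigma^2-\sigma^2=\sigma^2\cos\theta.$$

So $e^0$ and $e^1$ span a plane $V\subset U$. Choose $J$ so that $e^1=Qe^0$, where $Q=\cos\theta\,I-\sin\theta\,J$. The recurrence gives $e^j=Q^je^0$.

Put $b=\tan(\theta/2)$ and $\omega=b/\beta$, and define $v\in V$ by $e^0=bJv$. By (4.5) and (2.5), $w^j-w^{j+1}=(I-Q)Q^jv$. Thus $c:=w^j-Q^jv$ does not depend on $j$, and

$$\tilde w^j=c+(I-bJ)Q^jv,\qquad d^j=s^{-1}(I+Q)e^j=bJ(\tilde w^j-c).$$

This proves (4.4).

*The disc.* Let $R=\|v\|$. The vectors $\tilde w^j-c$ have length $R/\cos(\theta/2)$, and each is obtained from its predecessor by the rotation $Q$ through the angle $\theta$. For each unit vector $a\in V$, one of them makes an angle of at most $\theta/2$ with $a$, and then $a^T(\tilde w^j-c)\ge R$. Therefore the closed convex hull of $\{\tilde w^j\}$ contains the disc $\Delta\subset c+V$ with centre $c$ and radius $R$. In particular, $\Delta\subset\Omega$.

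By (2.1), $\beta F(\tilde w^j)=-\xi+bJ(\tilde w^j-c)$. Flatness, Lemma 2.1 and continuity extend this formula to $\Delta$:

$$\beta F(c+x)=-\xi+bJx,\quad\forall\,c+x\in\Delta.$$

Since $\xi\in N_\Omega(\tilde w^0)$ and $\xi\perp V$, we have $-\beta F(c)=\xi\in N_\Omega(c)$. So $c\in\Omega^*$, and $\Delta$ is a rotation disc.

Finally, let $z\in\Omega^*$. By Lemma 3.2, the three noncollinear points $w^0,w^1,w^2$ have the same distance from $z$. They also have the same distance from $c$. Hence $z-c\perp V$ and $\|w^j-z\|^2=R^2+\|c-z\|^2$. This identifies $c$ and $R$. Also $E(w^j)=\sigma^2=b^2R^2$. □

We call an orbit as in Lemma 4.2 a *rotation orbit*. By Lemma 3.2, all points of $W$ have the same projection on $\Omega^*$ and the same distance from it. Thus **all rotation orbits in $W$ have the same centre $c$ and the same radius $R$**.

**Lemma 4.3** *Every nonempty closed set $K\subset W$ with $\Phi(K)\subset K$ contains a rotation orbit.*

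*Proof* By compactness and Zorn's lemma, $K$ contains a minimal nonempty closed set $K_0$ with $\Phi(K_0)\subset K_0$. Minimality gives $\Phi(K_0)=K_0$.

Suppose that $\psi$ is continuous and $\psi\circ\Phi\le\psi$ on $K_0$. The minimizers of $\psi$ on $K_0$ form a closed set that $\Phi$ maps into itself, so $\psi$ is constant on $K_0$.

Applying this to linear functions and using Lemma 3.3, we see that $K_0$ is flat. By Lemma 4.1 we can then apply it to $\psi=-E$. Hence Lemma 4.2 applies to any complete orbit in $K_0$. □

**Lemma 4.4** *The whole set $W$ is flat, and its rotation orbits have only finitely many frequencies.*

*Proof* Let $\psi$ be linear with $\psi\circ\Phi\le\psi$ on $W$. If $\psi$ is constant on a rotation orbit, it is constant on the affine plane of that orbit, and so its value there is $\psi(c)$.

The set of minimizers of $\psi$ on $W$ is closed and is mapped into itself. By Lemma 4.3 it contains a rotation orbit, so $\min_W\psi=\psi(c)$. Next consider

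$$K_m=\{w\in W\mid\psi(\Phi^m(w))=\max\nolimits_W\psi\},\quad m=0,1,\dots.$$

These sets are closed and decreasing. They are nonempty because $\Phi^m(W)=W$. Their intersection is therefore nonempty, and $\Phi$ maps it into itself. Lemma 4.3 gives $\max_W\psi=\psi(c)$. So $\psi$ is constant on $W$, and $W$ is flat by Lemma 3.3.

Now take two rotation orbits, with planes $V_1,V_2$, and put $S_i=\omega_iJ_i$ on $V_i$. By flatness, (3.4) with $z=c$, and (4.4),

$$x_1^TS_2x_2+x_2^TS_1x_1=0,\quad\forall x_1\in V_1,\ x_2\in V_2.$$

Using this identity twice, we get

$$\omega_1^2x_1^Tx_2=-x_2^TS_1^2x_1=(S_1x_1)^TS_2x_2=-x_1^TS_2^2x_2=\omega_2^2x_1^Tx_2.$$

Planes with different frequencies are therefore orthogonal, and there are at most $n/2$ frequencies. □

## 5 Convergence of PC Method-II with relaxation factor two

Let $g^k=\beta(F(u^k)-F(\tilde u^k))$ and define

$$\hat u^k=u^k+\frac{\|u^k-\tilde u^k\|^2}{\|g^k\|^2}\,g^k, \tag{5.1}$$

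with $\hat u^k=u^k$ if $g^k=0$. This point needs no additional projection or evaluation of $F$.

**Theorem 5.1** *Assume (1.2), (1.7) and $\Omega^*\ne\emptyset$. Let $\{u^k\}$ be generated by PC Method-II with $\gamma=2$ from any $u^0\in R^n$. Then exactly one of the following holds.*

*(i) The sequence converges to a solution.*

*(ii) There are $c\in\Omega^*$, $R>0$ and $\omega>0$ such that every cluster point $w$ lies on the boundary circle of a rotation disc with centre $c$, radius $R$ and frequency $\omega$. The point $\Phi(w)$ is obtained by turning $w$ along this circle through the angle $\theta=2\arctan(\beta\omega)$.*

*In case (ii),*

$$\|u^k-c\|\to R,\qquad\varrho_k\to\frac1{1+\beta^2\omega^2},\qquad\hat u^k\to c. \tag{5.2}$$

*Proof* The two cases are clearly incompatible. Suppose that (i) fails. By Lemmas 4.4 and 4.1, $E\circ\Phi\ge E$ on $W$. We show that $E$ is constant on $W$, using the standard argument that a limit set contains no proper attractor [3].

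Suppose that $E$ is not constant on $W$. By Lemmas 4.2 and 4.4, it takes only finitely many values on rotation orbits. Choose $\alpha$, different from these values, with

$$\min\nolimits_WE<\alpha<\max\nolimits_WE.$$

Let $w\in W$ and $E(w)\ge\alpha$. Then $E(\Phi^m(w))>\alpha$ for some $m$. Otherwise $E$ would equal $\alpha$ on the closure of the forward orbit of $w$, and this closure contains a rotation orbit by Lemma 4.3. The relatively open sets $\{w\in W\mid E(\Phi^m(w))>\alpha\}$ increase with $m$. By compactness there is a single $N\ge1$ such that

$$w\in W,\ E(w)\ge\alpha\quad\Longrightarrow\quad E(\Phi^N(w))>\alpha. \tag{5.3}$$

It follows that, for all large $k$, $E(u^k)\ge\alpha$ implies $E(u^{k+N})\ge\alpha$. Indeed, a subsequence of exceptions would have a cluster point violating (5.3). Since $\max_WE>\alpha$, there is thus an index $k_0$ with $E(u^{k_0+jN})\ge\alpha$ for all $j\ge0$.

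Every $w\in W$ has the form $\Phi^i(w')$, where $0\le i<N$ and $w'$ is a cluster point of $\{u^{k_0+jN}\}$. Hence $E(w)\ge E(w')\ge\alpha$. This contradicts $\min_WE<\alpha$.

So $W$ is flat and $E$ is constant on it. By Lemma 4.2, every point of $W$ lies on a rotation orbit. These orbits have the same $c$ and $R$. Since $E=\beta^2\omega^2R^2$, they also have the same $\omega$. This proves (ii).

At a point $w=c+v\in W$, (4.4) gives $e=bJv$ and $d=bJv+b^2v$. Therefore

$$\|w-c\|=R,\qquad\varrho(w)=\frac1{1+b^2},\qquad e-d=-b^2v\ne0,\qquad w+\frac{\|e\|^2}{\|e-d\|^2}(e-d)=c.$$

These expressions are continuous near $W$, and $g^k=e(u^k)-d(u^k)$. This proves (5.2). □

In both cases $\min\{\|e(u^k)\|,\|e(\hat u^k)\|\}\to0$. Thus the better of $u^k$ and $\hat u^k$ always has a residual tending to zero, without any averaging.

The theorem does not assert that all cluster points lie in the same plane. They do if $F$ is differentiable at $c$ and $\pm\sqrt{-1}\,\omega$ are simple eigenvalues of its Jacobian, since (2.4) then determines $V$.

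**Theorem 5.2** *Assume (1.2), (1.7) and $\Omega^*\ne\emptyset$. PC Method-II with $\gamma=2$ converges to a solution from every $u^0\in\Omega$ if and only if $\mathrm{VI}(\Omega,F)$ has no rotation disc.*

*Proof* If there is no rotation disc, case (ii) of Theorem 5.1 cannot occur. If there is one, Lemma 2.2 gives the nonconvergent sequence $u^k=c+Q^kv$ for any small nonzero $v\in V$. □

The criterion does not involve $\beta$. The next example shows that (1.7) nevertheless cannot be weakened to $\beta\ell\le1$.

**Example 5.1** Let $\Omega=R^2$, $\beta=1$ and

$$F(u)=\begin{pmatrix}0&-1\\1&1\end{pmatrix}u.$$

Here $\ell=1$. The eigenvalues $(1\pm\sqrt{-3})/2$ are not purely imaginary, so there is no rotation disc. From $u^0=(0,1)^T$ we obtain

$$\tilde u^0=(1,0)^T,\qquad d^0=(0,1)^T,\qquad\varrho_0=1,\qquad u^1=-u^0.$$

By symmetry, $u^k=(-1)^ku^0$.

Along this orbit, $\beta\|F(u^k)-F(\tilde u^k)\|=\|u^k-\tilde u^k\|/\sqrt2$. The usual line search test therefore accepts $\beta=1$, and the step size conditions of [2, Definition 2.4] hold. So these conditions, imposed only along the iterates, cannot replace (1.7) in Theorem 5.2.

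## 6 Linear variational inequalities and factors beyond two

In this section,

$$F(u)=Mu+q,\qquad\Omega=\{u\mid a_i^Tu\le\alpha_i,\ i=1,\dots,m\}, \tag{6.1}$$

and (1.2), (1.7) and $\Omega^*\ne\emptyset$ remain in force.

The mapping $e(\cdot)$ is piecewise affine. Robinson's theorem on polyhedral multifunctions [14], applied to its inverse, gives $\kappa,\delta_0>0$ such that

$$\mathrm{dist}(u)\le\kappa\|e(u)\|\quad\text{for all }u\in R^n\text{ with }\|e(u)\|\le\delta_0. \tag{6.2}$$

### 6.1 PC Method-II

**Lemma 6.1** *Suppose that there is no rotation disc, and let $D>0$. There are $\delta\in(0,1]$ and $N\ge1$ with the following property. If $|\gamma-2|\le\delta$ and $\mathrm{dist}(u)\le D$, then $\mathrm{dist}(\Phi_\gamma^k(u))\le\frac12\mathrm{dist}(u)$ for some $k\in\{1,\dots,N\}$.*

*Proof* Otherwise there are $\gamma_j\to2$ and points $u_j$, with $\epsilon_j=\mathrm{dist}(u_j)\in(0,D]$, such that

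$$\mathrm{dist}(\Phi_{\gamma_j}^k(u_j))>\epsilon_j/2,\quad k=0,\dots,j. \tag{6.3}$$

We rescale these orbits and pass to a limit.

*The limit problem.* Let $z_j=P_{\Omega^*}(u_j)$ and substitute $u=z_j+\epsilon_jv$. This substitution commutes with the method. It turns (6.1) into a problem $(\mathrm P_j)$ with operator $Mv+q_j$ and feasible set $\Omega_j=\{v\mid a_i^Tv\le\sigma_{ij},\ \forall i\}$, where

$$\sigma_{ij}=\frac{\alpha_i-a_i^Tz_j}{\epsilon_j}\ge0,\qquad q_j=\frac{F(z_j)}{\epsilon_j}=-\sum_i\lambda_{ij}a_i,\qquad\lambda_{ij}\ge0,\qquad\lambda_{ij}\sigma_{ij}=0.$$

The multipliers $\lambda_{ij}$ exist because $z_j$ is a solution. The starting point $u_j$ becomes a unit vector $v_j$.

Passing to a subsequence, we assume that $v_j\to v^0$, $\sigma_{ij}\to\sigma_i\in[0,\infty]$ and $\lambda_{ij}\to\lambda_i\in[0,\infty]$. Put $\mathcal I=\{i\mid\lambda_i=\infty\}$. Let $(\mathrm P_\infty)$ be the problem with operator $Mv+q_\infty$ and feasible set $\Omega_\infty$, where

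$$q_\infty=-\sum_{i\notin\mathcal I}\lambda_ia_i,\qquad\Omega_\infty=\{v\mid a_i^Tv\le\sigma_i,\ \forall i;\ \ a_i^Tv=0,\ \forall i\in\mathcal I\}.$$

Since $\lambda_i>0$ implies $\sigma_i=0$, the origin solves $(\mathrm P_\infty)$.

*The projections converge.* We claim that

$$x_j\to x,\quad t_j\to t>0\quad\Longrightarrow\quad P_{\Omega_j}(x_j-t_jq_j)\to P_{\Omega_\infty}(x-tq_\infty). \tag{6.4}$$

The projection $p_j$ on the left minimizes

$$f_j(p)=\frac12\|p-x_j\|^2+t_j\sum_i\lambda_{ij}(-a_i^Tp)$$

over $\Omega_j$, and each term of the sum is nonnegative on $\Omega_j$. From $f_j(p_j)\le f_j(0)$ we see that $\{p_j\}$ is bounded and that $a_i^Tp_j\to0$ for $i\in\mathcal I$. So any cluster point $\bar p$ of $\{p_j\}$ lies in $\Omega_\infty$. Along the corresponding subsequence,

$$f_\infty(\bar p)\le\liminf f_j(p_j),\qquad\text{where }f_\infty(p)=\frac12\|p-x\|^2+tq_\infty^Tp.$$

If $p\in\Omega_\infty$ and $0<r<1$, then $rp\in\Omega_j$ for large $j$, and $f_j(rp)\to f_\infty(rp)$. Hence $f_\infty(\bar p)\le f_\infty(rp)$. Letting $r\to1$ shows that $\bar p$ minimizes $f_\infty$ over $\Omega_\infty$, which proves (6.4).

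*The solutions converge.* Let $c$ solve $(\mathrm P_\infty)$. By (6.4), the residual of $c$ in $(\mathrm P_j)$ tends to zero. In the original variables this residual is multiplied by $\epsilon_j\le D$, so (6.2) applies for large $j$. Dividing (6.2) by $\epsilon_j$, we obtain solutions $c_j$ of $(\mathrm P_j)$ with $c_j\to c$.

*The limit problem has no rotation disc.* Suppose that it has one, with centre $c$ and plane $V$. Then $M=\omega J$ on $V$, and $a_i\perp V$ whenever $a_i^Tc=\sigma_i$. For all other $i$ we have $a_i^Tc_j<\sigma_{ij}$ when $j$ is large. So a small disc about $c_j$ in $c_j+V$ lies in $\Omega_j$. It is a rotation disc of $(\mathrm P_j)$, and it corresponds to a rotation disc of (6.1). This contradicts the hypothesis.

By Theorem 5.1, the iterates $v^k$ for $(\mathrm P_\infty)$ with $\gamma=2$, started at $v^0$, converge to a solution. Let $k$ be the first index at which their distance from the solution set is less than $1/4$. The earlier iterates are not solutions. Applying (6.4) to each predictor and corrector in turn, we see that the $k$-th iterate for $(\mathrm P_j)$, with factor $\gamma_j$ and starting point $v_j$, tends to $v^k$. For large $j$, its distance from the solution set of $(\mathrm P_j)$ is then less than $1/2$. This contradicts (6.3). □

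**Theorem 6.1** *Suppose that problem (6.1) satisfies (1.2) and (1.7), is solvable and has no rotation disc. For every $D>0$ there are $\delta>0$, $C>0$ and $\tau\in(0,1)$ such that, whenever $|\gamma-2|\le\delta$ and $\mathrm{dist}(u^0)\le D$, PC Method-II converges to a solution $u^\infty$ and*

$$\|u^k-u^\infty\|\le C\tau^k\,\mathrm{dist}(u^0),\quad k\ge0. \tag{6.5}$$

*Proof* Take $\delta$ and $N$ from Lemma 6.1, so that $\gamma\le3$. A solution $z$ satisfies $z=P_\Omega[z-tF(z)]$ for every $t>0$. By the nonexpansiveness of $P_\Omega$ and (2.3),

$$\|\Phi_\gamma(u)-z\|\le C_0\|u-z\|,\qquad C_0=1+3\beta L(1+\beta L)/\mu.$$

Hence $\mathrm{dist}(u^{k+1})\le C_0\,\mathrm{dist}(u^k)$ and $\|u^{k+1}-u^k\|\le(1+C_0)\,\mathrm{dist}(u^k)$.

Repeated use of Lemma 6.1 gives indices $0=k_0<k_1<\cdots$ with $k_{j+1}-k_j\le N$ and $\mathrm{dist}(u^{k_j})\le2^{-j}\mathrm{dist}(u^0)$. Therefore

$$\mathrm{dist}(u^k)\le2C_0^N2^{-k/N}\mathrm{dist}(u^0).$$

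Summing the bounds on $\|u^{k+1}-u^k\|$ proves convergence to a solution, and gives (6.5) with $\tau=2^{-1/N}$. □

The absence of rotation discs is also necessary here. If there is one, Lemma 2.2 shows that (6.5) fails for every $\gamma\ge2$. For $\gamma=2$, orbits near its centre do not converge. For $\gamma>2$, orbits starting arbitrarily close to the centre leave a fixed neighbourhood of it.

### 6.2 PC Method-I

**Theorem 6.2** *Let $M$ in (6.1) be skew-symmetric, and let $\beta>0$ and $\gamma\ge2$. Every solution $z$ has a neighbourhood in which a step of PC Method-I does not decrease the distance to $z$. For $\gamma=2$ the step preserves this distance. Consequently, the iterates converge only if one of them is a solution.*

*Proof* The graph of $N_\Omega$ is the union of the finitely many closed sets

$$G_{\mathcal I}=\{(y,\xi)\mid y\in\Omega,\ \ a_i^Ty=\alpha_i\ (i\in\mathcal I),\ \ \xi\in\mathrm{cone}\{a_i\mid i\in\mathcal I\}\},\qquad\mathcal I\subset\{1,\dots,m\}.$$

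As $u\to z$, the pair $(\tilde u,\xi(u))$ tends to $(z,-\beta F(z))$. So for $u$ near $z$, the two pairs belong to a common set $G_{\mathcal I}$. Then both $\xi(u)$ and $F(z)$ are orthogonal to $\tilde u-z$. By (2.1) and skew-symmetry,

$$d(u)^T(\tilde u-z)=\beta F(z)^T(\tilde u-z)+\xi(u)^T(\tilde u-z)=0.$$

For such $u\notin\Omega^*$ it follows that

$$\|u-\gamma\varrho d-z\|^2=\|u-z\|^2+\gamma(\gamma-2)\varrho^2\|d\|^2.$$

This proves the first two assertions.

If the iterates converge, then $\varrho_kd^k\to0$, and their limit $z$ is a solution by (2.2) and (2.3). Eventually $\|u^k-z\|$ is nondecreasing and tends to zero. Hence $u^k=z$ for large $k$. □

## 7 Examples

In both examples $F$ is affine, with matrix

$$M=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix},$$

so every $\beta>0$ is allowed.

If $V$ is the plane of a rotation disc, then $MV=V$ and $M^2=-\omega^2I$ on $V$. Since $M(0,y)=(-B^Ty,0)$, the plane contains a vector $(p,y)$ with $p\ne0$. Thus

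$$B^TBp=\omega^2p,\qquad(p,y)\in V,\qquad(-B^Ty,Bp)\in V. \tag{7.1}$$

### 7.1 Linear programming

Consider a solvable linear program

$$\min\{f^Tx\mid Ax=r,\ x\ge0\},\qquad A\in R^{m\times n_1}.$$

Its optimality conditions form a variational inequality with $\Omega=R_+^{n_1}\times R^m$ and $F(x,y)=(f-A^Ty,\ Ax-r)$. Here $B=A$.

**Corollary 7.1** *For any $\beta>0$, PC Method-II with $\gamma=2$ converges from every starting point if and only if no eigenvector of $A^TA$ with a positive eigenvalue has its support contained in the support of an optimal $x^*$. In that case Theorem 6.1 applies. If $m<n_1$, then for Lebesgue almost every $(A,f)$ the condition holds for every $r$ for which the program is solvable.*

*Proof* If there is a rotation disc with centre $(x^*,y^*)$, then (7.1) gives an eigenvector $p$ with $x^*\pm\epsilon p\ge0$ for small $\epsilon>0$. So the support of $p$ lies in that of $x^*$. Conversely, given such an eigenvector, the plane spanned by $(p,0)$ and $(0,Ap)$ is invariant under $M$, and $M$ is skew-symmetric and nonzero on it. A small disc about $(x^*,y^*)$ parallel to this plane is a rotation disc. Theorems 5.1 and 5.2 give the equivalence.

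Now let $m<n_1$. For almost every $(A,f)$, the vector $f$ is not in the range of $A^T$. Complementary slackness then forces every optimal $x^*$ to have a zero entry.

For a standard Gaussian matrix $A$, the positive eigenvalues of $A^TA$ are almost surely simple. By orthogonal invariance, each corresponding eigenline is uniformly distributed. So almost surely none of these eigenvectors has a zero entry. The Gaussian and Lebesgue measures have the same null sets, and the claim follows. □

By Theorem 6.2, PC Method-I with $\gamma=2$ converges on a linear program only if it terminates finitely.

### 7.2 Minimizing a sum of distances

The first test problem in [2] asks for the shortest network with eight free points $x_{[1]},\dots,x_{[8]}\in R^2$ and ten given points $b_{[1]},\dots,b_{[10]}$. The free points form a path, and $x_{[j]}$ is joined to $b_{[j+1]}$. In addition, $x_{[1]}$ is joined to $b_{[1]}$, and $x_{[8]}$ to $b_{[10]}$.

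For any norm on $R^2$, the problem has the form

$$\min_x\max_{z\in\mathcal B}z^T(Ax-\bar b),$$

where the blocks of $Ax-\bar b$ are the 17 edge vectors and $\mathcal B$ is a product of 17 dual unit balls. Here $B=-A$ and $A^TA=T\otimes I_2$, where $T$ is the tridiagonal matrix of order 8 with diagonal entries 3 and off-diagonal entries $-1$.

Suppose that there is a rotation disc with centre $(x^*,z^*)$. The eigenvector $p$ in (7.1) has blocks

$$p_{[j]}=\sin(jk\pi/9)\,a,\qquad\text{for some }k\in\{1,\dots,8\}\text{ and }0\ne a\in R^2.$$

Also $z^*\pm\epsilon Ap\in\mathcal B$ for small $\epsilon>0$. Each block of $z^*$ maximizes its inner product with the corresponding edge vector over the dual ball. Hence each block of $Ap$ is orthogonal to the corresponding edge vector.

Since $p_{[1]}$ is a nonzero multiple of $a$, the vector $a$ is orthogonal to both $x^*_{[1]}-b_{[1]}$ and $x^*_{[1]}-b_{[2]}$. So $a\perp b_{[1]}-b_{[2]}$. The same argument at $x_{[8]}$ gives $a\perp b_{[9]}-b_{[10]}$. For the data in [2, Table 1], these two differences are

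$$(3.510393,\ 0.674486)^T\qquad\text{and}\qquad(-0.969977,\ -2.463343)^T.$$

They are linearly independent, which contradicts $a\ne0$.

Thus PC Method-II with $\gamma=2$ converges on this problem for every norm, every $\beta>0$ and every starting point. For the $l_1$ and $l_\infty$ norms, Theorem 6.1 gives linear convergence, also for some $\gamma>2$.

## 8 Conclusions

For a constant prediction step size with $\beta\ell<1$, we have described the behaviour of PC Method-II at the relaxation factor that gives the best ergodic guarantee. The only alternative to convergence is an asymptotic planar rotation with one frequency about a solution, and in that case the extrapolation (5.1) converges to the solution. For affine problems on polyhedra, the absence of rotation discs gives linear convergence at $\gamma=2$ and slightly beyond. PC Method-I has no such property on skew-symmetric problems.

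The constants in Theorem 6.1 come from a compactness argument. We have not estimated them, and we do not claim that $\gamma\ge2$ is faster in practice than $\gamma=1.9$. Explicit bounds on the admissible excess over 2, and a convergence criterion for step sizes chosen by line search, remain open.
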